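# One Sync per Worker: Desynced Momenta Give Near-Linear Speedup on Smooth Convex Losses with Isotropic Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

DES-LOC gives each optimizer state a synchronization period suited to its half-life, saving a constant factor over a common period. We show that unequal periods can save far more when they also differ across workers. We study a smooth convex loss shared by $M$ workers, a long horizon of $T$ steps, and Gaussian gradient noise with known covariance $\Sigma$.

For isotropic noise, our method attains speedup $\Omega(M/\log^5T)$ while **every worker downloads once and uploads once**. With $O(\log^5T)$ synchronizations per worker, it matches the rate of fully synchronous SGD. In high dimension, any algorithm with $R$ common synchronization times has worst-case speedup $O(R)$. In the same setting we determine, up to logarithms, the optimal speedup for every choice of power-of-two periods $K_1\le\dots\le K_M$: it is $\min\{M,\min_m mT/K_m\}$.

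The upper bound extends to any $\Sigma$, with a factor $d\|\Sigma\|/\operatorname{tr}\Sigma$ more synchronizations. On horizons that are polynomially long in $d$ and $M$, it also extends to bounded non-Gaussian noise with a known covariance bound. We reduce the number of synchronizations and the uploaded volume, but not the downloaded volume.

## 1 Introduction

With $M$ workers, fully synchronous SGD lowers the statistical error after $T$ steps from order $1/\sqrt T$ to $1/\sqrt{MT}$. Local SGD [3] and Local Adam [4] seek the same linear speedup with fewer synchronizations. The ideal is one synchronization per worker. One-shot averaging achieves this on quadratics [22], but it fails on general convex losses [5, 21].

Iacob et al. [1] questioned whether everything must be synchronized together. Their DES-LOC optimizers let slowly decaying states communicate less often, which halves the communication of Local Adam in their experiments. Their theory shows that such schedules converge. It does not show that they can achieve anything beyond the best method with a common schedule. This leaves a basic question:

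> *Can periods matched to half-lives change the order of magnitude of the synchronization needed for linear speedup?*

We show that they can, when different time scales are served by different workers. In our method, DES-REPLAY, one worker at a time drives a multi-momentum optimizer. Other workers recompute its past gradients, in groups whose size and reporting period both grow with the half-life they serve.

> **Contributions.** All results concern a smooth convex loss common to all workers.
>
> 1. **One sync per worker.** Under Gaussian noise with known covariance and $R\le T/M$ syncs per worker, the statistical error is within a factor $O(\sqrt{1+\chi\log^5T/R})$ of the synchronous SGD bound. Here $\chi=d\|\Sigma\|/\operatorname{tr}\Sigma$, which is $1$ for isotropic noise (Theorem 1).
> 2. **Non-Gaussian noise.** The same statistical term holds with probability $0.9$ for bounded, state-dependent noise with a known covariance bound. The lower-order term grows by a polynomial factor (Theorem 2).
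> 3. **Many time scales are necessary.** For isotropic Gaussian noise, high dimension and long horizons, common synchronization times cannot match this. Neither can staggered jobs of equal length (Theorem 3).
> 4. **A law for unequal periods.** In that setting, we find the minimax error for all power-of-two worker periods, up to a factor $O(\log^2T)$ (Corollary 4).

## 2 Desynced Replay of Multi-Timescale Momenta (DES-REPLAY)

Consider an optimizer that adds up several momenta [12]:

$$u^j_t=\beta_ju^j_{t-1}-\eta_jg_t,\qquad x_{t+1}=x_t+\sum_{j=0}^Ju^j_t,\qquad \beta_j=1-2^{-j}.$$

State $j$ has a half-life of order $2^j$. Suppose it receives the average of $b$ noisy gradients. The stationary variance of its noise, divided by $\eta_j$, is then proportional to $\eta_j2^j/b$. We call this ratio its *temperature*.

A standard analysis charges for all injected noise, since a non-quadratic loss can transfer energy from fast states to slow ones. When all states have the same temperature, an entropy argument limits this transfer. For comparable $\eta_j$, equal temperatures require $b\propto2^j$.

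Thus a state whose half-life is twice as long needs twice as many workers, each reporting half as often. **Every time scale costs the same number of synchronizations, and there are only logarithmically many scales.**

The difficulty is that infrequent reports arrive late. We use a noisy gradient immediately and gradually replace its contribution as better estimates arrive. We then add Gaussian noise so that the trajectory has exactly the law of a system without delays.

**Communication model.** A *job* is an interval of time steps in $\{0,\dots,T-1\}$. It reads a shared store when it starts, makes one stochastic gradient query per step, and writes to the store when it ends. A worker with $R$ *syncs* executes at most $R$ disjoint jobs. The schedule is fixed in advance, a random seed is shared, and the output may depend on the whole store.

This is a graph oracle model [6]. If all workers use the same $R$ intervals, it is the usual intermittent communication model [5]. As in that model, message sizes are unrestricted.

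### 2.1 DES-REPLAY Algorithm

The algorithm uses the smoothness constant $L$, a distance bound $D$ and the noise covariance $\Sigma$, defined in Section 3. Let $N=\lceil\log_2T\rceil$, and let $K,W\ge1$ be powers of two.

Jobs are arranged in $W$ *lanes*. Lane $m$ has period $K2^{\lceil\log_2m\rceil}$, so its jobs last about $mK$ steps. Different workers may execute different jobs of one lane.

**Stages.** For $J=6,\dots,\lfloor\log_2T\rfloor-7$, put $\tau=2^J$. Stage $J$ occupies the time interval $[64\tau,128\tau)$, and we index its steps by $s,t\in\{0,\dots,64\tau-1\}$. It minimizes $F(x)=f(x)+\frac\lambda2\|x-x_{\rm init}\|^2$, with

$$\lambda=\max\left\{\frac{64L}{\tau},\ \frac{\sqrt{\tau\operatorname{tr}\Sigma/W+N^4Kd\|\Sigma\|}}{D\tau}\right\},\qquad \eta=\frac1{\lambda\tau^2},\qquad \theta=1600N^2K\eta\|\Sigma\|. \tag{1}$$

Set $\eta_J=\eta$ and $\eta_j=\eta/N$ for $j<J$. The momenta together give a gradient of age $k$ the weight $\kappa(k)=\sum_{j=0}^J\eta_j\beta_j^k$, where $0^0=1$.

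**Gradient estimates.** Let $g_{s,m}=\nabla F(x_s)+\xi_{s,m}$ be the gradient of lane $m$ at $x_s$. Put

$$b_j=\min\{W,\max\{1,2^j/K\}\}.$$

Let $g^j_s$ and $\xi^j_s$ be the averages of $g_{s,m}$ and $\xi_{s,m}$ over $m\le b_j$. For $j\ge1$, the estimate $g^j_s$ will be available by step $a_j(s)=2^j(\lfloor s/2^j\rfloor+2)$. We phase it in over the next $2^j$ steps:

$$\phi_j(t,s)=\min\{1,\max\{0,2^{-j}(t-a_j(s))\}\}\quad(1\le j\le J),\qquad \phi_0=1,\qquad\phi_{J+1}=0.$$

With $\omega_j=\phi_j-\phi_{j+1}$, define lower triangular matrices by

$$A_j(t,s)=\kappa(t-s)\,\omega_j(t,s),\qquad B_j(t,s)=\beta_j^{t-s}\qquad(s\le t).$$

**Added noise.** Let

$$Y=\sum_jA_j(\xi^j-\xi^J),\qquad \varsigma_j^2=(1-\beta_j^2)\eta_j\theta,\qquad \mathbf C=\sum_j\varsigma_j^2B_jB_j^\top\otimes I_d.$$

The process $Y$ is the error caused by provisional estimates. We compute $\operatorname{Cov}(Y)$ for independent $\xi_{s,m}\sim\mathcal N(0,\Sigma)$, so it does not depend on $f$. Lemma 6 shows that $\operatorname{Cov}(Y)\preceq\mathbf C/2$.

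> **Algorithm 1: one stage of DES-REPLAY**
>
> 1. Let $x_0$ be the previous stage's output, or $x_{\rm init}$ in the first stage. Draw $w\sim\mathcal N(0,\mathbf C-\operatorname{Cov}(Y))$ from the shared seed.
> 2. **Driver (lane 1).** At step $t$, query $x_t$ and set
> $$x_{t+1}=x_t-\sum_{j=0}^J\sum_{s\le t}A_j(t,s)\,g^j_s+w_t. \tag{2}$$
> 3. **Replay (lanes $b_{j-1}<m\le b_j$, for $1\le j\le J$).** During each block of $2^j$ steps after the first, query the iterates of the preceding block.
> 4. A job that has processed a block $I$ posts its momentum buffers $\sum_{s\in I}\beta_i^{\max I-s}g_{s,m}$ for $0\le i\le J$. Driver jobs also post their iterates.
> 5. Output $x_{64\tau}$.

The driver can evaluate (2) from the store and its current job. A replayed gradient has weight zero until it is posted. After that, its weight is $\kappa(t-s)$ times a factor that is constant on its block, so the posted buffers suffice. The same holds for finished driver jobs. All replay boundaries are also driver boundaries.

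## 3 Convergence Guarantees for DES-REPLAY

All workers minimize the same function $f:\mathbb R^d\to\mathbb R$. A query at $x$ returns $\nabla f(x)+\xi$ with fresh noise. We write $c,C$ for positive absolute constants and $\|\Sigma\|$ for the operator norm. Proofs are in the appendix.

**Assumption 1 (Convexity and smoothness).** The function $f$ is convex and $L$-smooth. It attains its minimum $f^*$ within distance $D$ of $x_{\rm init}$.

**Assumption 2 (Gaussian noise).** The noise has law $\mathcal N(0,\Sigma)$ for a known $\Sigma\ne0$.

Write $\sigma^2=\operatorname{tr}\Sigma$ and $\chi=d\|\Sigma\|/\sigma^2$. An expected error of order $\sigma D/\sqrt{ST}$ is called *speedup $S$*.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $M\ge2$, $R\ge1$ and $T\ge\max\{2^{13},MR\}$. For suitable $K$ and $W$, DES-REPLAY runs on $M$ workers with at most $R$ syncs each, and its output satisfies*

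$$\mathbb Ef(\hat x)-f^*\le C\left(\frac{LD^2}{T}+\frac{\sigma D}{\sqrt{MT}}\sqrt{1+\frac{\chi\log^5T}{R}}\right). \tag{3}$$

When $R\ge\chi\log^5T$, this is the standard rate of SGD that averages all $M$ gradients at every step. For isotropic noise and $R=1$, the statistical term corresponds to speedup $M/\log^5T$. The required number of syncs does not depend on $L$, and it depends on $d$ only through $\chi$.

Exact Gaussianity can be dropped on long horizons.

**Assumption 3 (Bounded noise).** For a known $\Sigma\succ0$ and every $x$, the noise is centered, has covariance at most $\Sigma$, and satisfies $\|\Sigma^{-1/2}\xi\|\le\rho$. Its law is otherwise unknown and may depend on $x$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, with $M\ge2$ and $R\ge1$. Let the integer $q\ge2$ satisfy $q\ge CMR(d\rho^2\log^2q+\rho^4)$, and let $T\ge3q\max\{2^{13},MR\}$. A minibatch version of DES-REPLAY uses at most $R$ syncs per worker. With probability at least $0.9$, its error obeys the bound in (3) with $LD^2/T$ replaced by $qLD^2/T$.*

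The next result applies to all randomized algorithms. For a schedule on $M$ workers, let $Z_n$ be the total number of queries in jobs of length at most $T/n$.

**Theorem 3.** *Let $\Sigma=\sigma^2I/d$ and $d\ge C(MT+T^3)\log(2MT)$. For every algorithm, the worst-case expected error under Assumptions 1 and 2 satisfies the following bounds.*

*(a) For every schedule and every integer $1\le n\le T$, it is at least*

$$c\min\left\{\frac{LD^2}{n^2},\ \frac{\sigma D}{\sqrt{n(Z_n+T)}}\right\}.$$

*(b) If all workers use the same $R\le T$ intervals, of any lengths, it is at least $c\min\{LD^2/R^2,\ \sigma D/\sqrt{RT}\}$.*

We compare the bounds in the long-horizon regime

$$M^{3/2}/\sqrt T\ \le\ LD/\sigma\ \le\ \sqrt{T/M}. \tag{4}$$

This holds for any fixed $L,D,\sigma,M$ once $T$ is large.

For example, take $L=D=\sigma=1$ and $T=M^3$. One sync per worker gives speedup $\Omega(M/\log^5M)$, while a common schedule needs $\Omega(M/\log^5M)$ syncs per worker to match it. Staggering alone does not help. If every job has length $T/R$, part (a) with $n=R+1$ again limits the speedup to $O(R)$.

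Part (a) also forces a whole range of time scales. Suppose (4) holds and the error is at most $\sigma D/\sqrt{ST}$, with $S\le M$. Then $Z_n\ge c'ST/n$ for every $n\le c'S$, where $c'>0$ is absolute. There are at most $MR$ jobs, so those shorter than $\frac{c'S}{2MR}\cdot\frac Tn$ supply at most half of this amount. Hence at least $c'S/2$ jobs have length between $\frac{c'S}{2MR}\cdot\frac Tn$ and $\frac Tn$, for each such $n$.

For periodic schedules, the upper and lower bounds agree up to logarithms.

**Corollary 4.** *Let $T\ge2^{13}$ and $K_1\le\dots\le K_M\le T$ be powers of two, and let worker $m$ sync at the multiples of $K_m$. Assume (4) and the setting of Theorem 3. Put*

$$S=\min\Big\{M,\ \min_m\frac{mT}{K_m}\Big\}.$$

*The minimax expected error lies between $c\,\sigma D/\sqrt{ST}$ and $C\sigma D\log^2T/\sqrt{ST}$.*

> **Takeaway.** In this setting, speedup $S\le M$ requires the $m$-th most frequently synced worker to sync about $S/m$ times. Up to logarithms, that is also sufficient.

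## 4 Related Work and Limitations

**Common synchronization times.** Under bounded variance alone, Woodworth et al. [5] show that the better of accelerated minibatch SGD [7] and single-machine accelerated SGD is minimax optimal up to logarithms. With unit constants, linear speedup then takes about $(MT)^{1/4}$ rounds. Their hard oracle uses rare, state-dependent spikes, which Assumption 2 excludes. Theorem 3 shows that Gaussian noise alone does not explain our sync count: the schedule must change too.

**Other routes to few rounds.** Local MixVR [8] needs order $M$ rounds, and minibatch-prox methods [11] can need fewer. They use smooth sample losses and evaluate the same sample at several points, which our oracle does not permit. Guarantees for one-shot averaging use quadratic structure or additional curvature and regularity conditions [9, 10, 22].

**Desynced and multi-momentum optimizers.** Matching periods to half-lives is the idea of DES-LOC [1]. MT-DAO [2] combines it with several momenta, as in AggMo [12]. Both vary periods across states and involve all workers in each synchronization. Our additions are the growth of group size with half-life, delayed replay, and the exact reduction to a system without delays.

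**Borrowed techniques.** Adding noise to match friction is familiar from stochastic gradient Hamiltonian Monte Carlo [13]. Correcting a free energy by a cross term follows the approach of hypocoercivity [14]. The virtual iterate is standard for momentum methods [1, 15], and the dyadic blocks resemble tree aggregation in private learning [16]. The hard instance combines Nemirovski's chain [17] with a version of the wall of Bubeck et al. [18].

**Limitations.**

- The results concern convex losses and identically distributed workers. They do not cover Adam or DES-LOC itself.
- Each job uploads at most $N$ buffers, and each iterate is posted once. However, replay jobs download every iterate of their block, so download bandwidth is not reduced.
- The method needs $L$, $D$ and $\Sigma$, and it samples a temporally correlated Gaussian process. Its constants and log powers are large, and we report no experiments.
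- The lower bounds require high dimension and schedules fixed in advance. We do not know whether the factor $\chi$ is necessary.

## 5 Conclusion

For smooth convex losses with isotropic Gaussian noise and long horizons, unequal periods make near-linear speedup possible with one sync per worker. In high dimension, common schedules need nearly $M$ syncs per worker for the same error. The saving comes from giving longer half-lives more workers and longer reporting periods. It remains open whether the downloaded volume can be reduced at the same time.

# Appendix

## A Convergence Analysis of DES-REPLAY (Theorem 1)

We write $h$ for differential entropy. We use the following standard consequence of the Gaussian logarithmic Sobolev inequality [20, Chapter 5]. If $\pi$ is a nondegenerate centered Gaussian law, $X'\sim\pi$ is independent of $X$, and $0\le\beta\le1$, then

$$\mathrm{KL}\big(\beta X+\sqrt{1-\beta^2}X'\,\big\|\,\pi\big)\le\beta^2\,\mathrm{KL}(X\|\pi). \tag{5}$$

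Fix a stage and condition on its starting point. The function $F$ is $\lambda$-strongly convex and $L_F$-smooth, with $L_F=L+\lambda$. Let $x_F$ be its minimizer, $F^*=F(x_F)$, and $\Gamma=\sum_j2^j\eta_j$. From (1), $\tau\ge64$ and $J+1\le N$, we have

$$\sum_j\eta_j\le2\eta,\qquad\eta\tau\le\Gamma\le2\eta\tau,\qquad\eta L_F\le\frac1{32\tau}. \tag{6}$$

**Step 1 (removing the delays).** Draw $\xi_{s,m}$ for all $s$ and all $m\le b_J$, including samples that are never used. Since $\sum_j\omega_j=1$, update (2) reads

$$x_{t+1}-x_t=-\sum_{s\le t}\kappa(t-s)\big(\nabla F(x_s)+\xi^J_s\big)+w_t-Y_t.$$

A Gaussian sample mean is independent of the deviations from it. Hence $w-Y$ has law $\mathcal N(0,\mathbf C)$ and is independent of $\xi^J$.

The trajectory is a deterministic function of these two processes. We may therefore replace $w-Y$ by $\sum_jB_j\nu^j$, with independent $\nu^j_t\sim\mathcal N(0,\varsigma_j^2I)$. Thus $(x_t)$ has the same law as in the Markov chain

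$$u^j_t=\beta_ju^j_{t-1}+\nu^j_t-\eta_j\big(\nabla F(x_t)+\xi^J_t\big),\qquad x_{t+1}=x_t+\sum_ju^j_t,\qquad u^j_{-1}=0. \tag{7}$$

We analyze this chain. Write $u_t=(u^j_t)_j$ and $\bar\sigma^2=\sigma^2/b_J$, and define

$$U_t=\mathbb EF(x_t)-F^*,\quad Q^j_t=\frac{\mathbb E\|u^j_{t-1}\|^2}{2\eta_j},\quad Q_t=\sum_jQ^j_t,\quad H_t=U_t+Q_t,\quad h_t=h(x_t,u_{t-1}).$$

**Step 2 (range of the entropy).** Split one step of (7) into three operations:

1. Replace each $u^j$ by $\beta_ju^j+\nu^j_t$.
2. Subtract $\eta_j\xi^J_t$ from each $u^j$.
3. Subtract $\eta_j\nabla F(x)$ from each $u^j$, then add $\sum_ju^j$ to $x$.

The third operation is a composition of two shears. It preserves volume, and therefore entropy. Put

$$h^*=\frac d2\ln\frac{4\pi\theta}\lambda+\frac d2\sum_j\ln(4\pi\theta\eta_j).$$

Compare the law of $(x_t,u_{t-1})$ with the Gaussian density proportional to $\exp(-\lambda\|x-x_F\|^2/4\theta-\sum_j\|u^j\|^2/4\theta\eta_j)$. Nonnegativity of relative entropy and strong convexity give $h_t\le h^*+H_t/(2\theta)$.

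For $t\ge2$, let $\tilde u$ be the momenta just before the third operation of step $t-1$. Adding an independent vector cannot decrease entropy, so

$$h_t=h(x_{t-1})+h(\tilde u\mid x_{t-1})\ge h(\nu^J_{t-2})+\sum_jh(\nu^j_{t-1}).$$

Since $\varsigma_j^2\ge\eta_j\theta/\tau$ and $1/\lambda=\eta\tau^2$, this gives $h^*-h_t\le\frac12(J+4)d\ln\tau\le N^2d$. Therefore

$$-H_t/2\le\theta(h^*-h_t)\le N^2d\theta\qquad(t\ge2). \tag{8}$$

**Step 3 (free energy).** Let $\mu=\bigotimes_j\mathcal N(0,\eta_j\theta I)$ and $\mathcal D_t=\mathbb E\,\mathrm{KL}(\mathrm{Law}(u_{t-1}\mid x_t)\|\mu)$. Up to an additive constant, $\theta\mathcal D_t$ equals $Q_t-\theta h(u_{t-1}\mid x_t)$.

In law, the first operation is the map in (5) with $\beta=\beta_J$, followed by such maps with parameters $\beta_j/\beta_J$ on the separate momenta. The latter maps preserve $\mu$ and cannot increase relative entropy. So the first operation lowers $H_t-\theta h_t$ by at least $(1-\beta_J^2)\theta\mathcal D_t\ge\theta\mathcal D_t/\tau$.

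Apply the variational inequality $\mathrm{KL}(P\|\mu)\ge\mathbb E_P\varphi-\ln\mathbb E_\mu e^\varphi$ with $\varphi=\sum_j\|u^j\|^2/(4\eta_j\theta)$. It gives

$$\theta\mathcal D_t\ge\tfrac12(Q_t-Nd\theta).$$

The second operation adds at most $\eta\bar\sigma^2$ to the energy and does not decrease entropy.

For the third operation, write $g=\nabla F(x_t)$. Then

$$\frac{\|u^j_t\|^2}{2\eta_j}\le\frac{\|u^j_t+\eta_jg\|^2}{2\eta_j}-\langle g,u^j_t\rangle,\qquad F(x_{t+1})\le F(x_t)+\Big\langle g,\sum_ju^j_t\Big\rangle+\frac{L_F}2\Big\|\sum_ju^j_t\Big\|^2.$$

The inner products cancel on summation. By Cauchy–Schwarz and (6), the expected energy increases by at most $2\eta L_FQ_{t+1}\le Q_{t+1}/(16\tau)$. Altogether, for $t\ge2$,

$$H_{t+1}-\theta h_{t+1}\le H_t-\theta h_t-\frac{Q_t-Nd\theta}{2\tau}+\eta\bar\sigma^2+\frac{Q_{t+1}}{16\tau}. \tag{9}$$

The temperature appears here divided by the longest memory $\tau$, although the fast momenta receive noise of order $\theta$ at every step. This is the gain from equal temperatures.

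**Step 4 (virtual iterates).** Let $z_t=x_t+\sum_j2^j\beta_ju^j_{t-1}$. Then

$$z_{t+1}-z_t=-\Gamma(g+\xi^J_t)+\sum_j2^j\nu^j_t.$$

The noise in this increment has total variance at most $\Gamma^2\bar\sigma^2+2\Gamma d\theta$. Since $\Gamma\le1/L_F$, convexity and smoothness give

$$\langle g,x_t-x_F\rangle-\tfrac\Gamma2\|g\|^2\ge F(x_t)-F^*.$$

Expanding $\mathbb E\|u^j_t\|^2$ in (7) gives

$$-2^j\beta_j\mathbb E\langle g,u^j_{t-1}\rangle\le2^j(Q^j_{t+1}-\beta_j^2Q^j_t)\le2^j(Q^j_{t+1}-Q^j_t)+2Q^j_t.$$

Define $V_t=\frac1{2\Gamma}\mathbb E\|z_t-x_F\|^2-\sum_j2^jQ^j_t$. Expanding $\|z_{t+1}-x_F\|^2$ and using these bounds, we obtain

$$V_{t+1}\le V_t-U_t+2Q_t+\eta\tau\bar\sigma^2+d\theta. \tag{10}$$

Strong convexity and Cauchy–Schwarz give $\mathbb E\|z_t-x_F\|^2\le4U_t/\lambda+4\Gamma\tau Q_t$. Since $\Gamma\lambda\ge1/\tau$, it follows that

$$-H_t\le V_t/\tau\le2H_t. \tag{11}$$

**Step 5 (progress in one stage).** Put $\mathcal E=N^2d\theta+\eta\tau\bar\sigma^2$ and

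$$\Psi_t=H_t+\theta(h^*-h_t)+\frac{V_t}{8\tau}-\frac{Q_t}{16\tau}.$$

By (8) and (11), $H_t/4\le\Psi_t\le\frac54H_t+N^2d\theta$ for $t\ge2$. Combining (9) and (10),

$$\Psi_{t+1}\le\Psi_t-\frac{H_t}{8\tau}+\frac{Nd\theta}\tau+2\eta\bar\sigma^2\le\Big(1-\frac1{10\tau}\Big)\Psi_t+\frac{2\mathcal E}\tau.$$

For the first two steps we use energy alone. The first operation adds at most $Nd\theta/2$, so $H_{t+1}\le2H_t+2\mathcal E$. Hence $\Psi_2\le5U_0+9\mathcal E$, and

$$U_{64\tau}\le4\Psi_{64\tau}\le20e^{-6}U_0+116\mathcal E\le U_0/16+116\mathcal E.$$

Since $\tau/b_J\le\tau/W+K$, the choices in (1) give $\mathcal E\le1601\lambda D^2$. Also $f^*\le F^*\le f^*+\lambda D^2/2$. Thus

$$\mathbb EF(x_{64\tau})-f^*\le\tfrac1{16}\big(F(x_0)-f^*\big)+C\lambda D^2. \tag{12}$$

**Step 6 (final bound and worker count).** From one stage to the next, $\lambda$ decreases by a factor of at most $2$. In particular, $F$ decreases pointwise. Initially $F(x_{\rm init})-f^*\le LD^2/2$, and the last stage has $\tau>T/256$. Iterating (12) shows that, for any powers of two $K$ and $W$,

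$$\mathbb Ef(\hat x)-f^*\le C\left(\frac{LD^2}T+\frac{\sigma D}{\sqrt{WT}}+\frac{N^2\sigma D\sqrt{\chi K}}T\right). \tag{13}$$

Let $W$ be the largest power of two at most $M/2$. Let $K$ be the smallest power of two at least $2NT/(MR)$. Then $W>M/4$ and $K\le4NT/(MR)$, so (13) gives (3).

Assign the jobs of each lane to workers in groups of at most $R$. Lane $m$ has period at least $mK$, so the number of workers needed is at most

$$\sum_{m=1}^W\Big\lceil\frac T{mKR}\Big\rceil\le W+\frac{T(1+\ln W)}{KR}\le M.$$

Here we used $1+\ln W\le N$. This proves Theorem 1. ∎

### A.1 Key Lemmas

**Lemma 5.** *The lower triangular matrix $E_j=B_j^{-1}A_j$ satisfies $\|E_j\|\le28\eta$. Each of its columns has squared Euclidean norm at most $168\eta^22^{-j}$.*

*Proof.* We have $s+2^j<a_j(s)\le s+2^{j+1}$. Hence $0\le\omega_j\le1$, and $\omega_j(t,s)$ changes by at most $2^{-j}$ when $t$ increases by one.

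The diagonal of $E_j$ is $\kappa(0)\le2\eta$ if $j=0$, and zero otherwise. Below the diagonal, $E_j(t,s)=A_j(t,s)-\beta_jA_j(t-1,s)$. With $k=t-1-s$, this equals

$$[\kappa(k+1)-\kappa(k)]\,\omega_j(t,s)+\kappa(k)\big[\omega_j(t,s)-\omega_j(t-1,s)+2^{-j}\omega_j(t-1,s)\big].$$

The first term has absolute value at most $\kappa(k)-\kappa(k+1)$. These bounds sum over $k$ to at most $2\eta$.

The second term has absolute value at most $2^{1-j}\kappa(k)$. If $j<J$, it vanishes for $k\ge6\cdot2^j$, so its bounds sum to at most $24\eta$. If $j=J$, they sum to at most $2\Gamma/\tau\le4\eta$.

Thus every row and column has absolute sum at most $28\eta$. Schur's test gives the operator norm bound.

For $j\ge1$, the first term vanishes unless $k\ge2^j$. Also $\kappa(k)-\kappa(k+1)\le2\eta/(k+1)$, because $\beta^k(1-\beta)\le1/(k+1)$. So for every $j$, all entries of $E_j$ have absolute value at most $6\eta2^{-j}$. Multiplying by the absolute column sum proves the second claim. ∎

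**Lemma 6.** $\operatorname{Cov}(Y)\preceq\mathbf C/2$.

*Proof.* The vectors $\xi^j_s-\xi^J_s$ are independent over $s$, with covariance $(1/b_j-1/b_J)\Sigma$. This is zero if $b_j=W$, and at most $K2^{-j}\|\Sigma\|I$ otherwise. Cauchy–Schwarz over $j$ and Lemma 5 give

$$\operatorname{Cov}(Y)\preceq NK\|\Sigma\|\sum_j2^{-j}A_jA_j^\top\otimes I\preceq784NK\eta^2\|\Sigma\|\sum_j2^{-j}B_jB_j^\top\otimes I.$$

Finally, $\varsigma_j^2\ge2^{-j}\eta\theta/N=1600\cdot2^{-j}NK\eta^2\|\Sigma\|$. ∎

## B Extension to Non-Gaussian Noise (Theorem 2)

**Step 1 (stability under small changes of the noise).** Suppose the oracle noise is centered and, at every point, within quadratic Wasserstein distance $\varepsilon$ of $\mathcal N(0,\Sigma)$. We claim that the output of Algorithm 1 satisfies

$$\mathrm{KL}(\text{output under this oracle}\,\|\,\text{output under Gaussian noise})\le\frac{T\varepsilon^2}{K\|\Sigma\|}. \tag{14}$$

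Fix a stage and its starting point. Drawing all $b_J$ samples at $x_s$ already at step $s$ does not change the law of the trajectory. Using optimal couplings, write each noise vector as $\xi_{s,m}+e_{s,m}$. Given the past, the $\xi_{s,m}$ are independent $\mathcal N(0,\Sigma)$ vectors, and each $e_{s,m}$ is centered with second moment at most $\varepsilon^2$. Let $e^j_s$ be the average of the first $b_j$ errors.

By Lemma 6, we can write $w=w'+\sum_jB_j\nu^j$. Here $w'\sim\mathcal N(0,\mathbf C/2-\operatorname{Cov}(Y))$ and the $\nu^j_t\sim\mathcal N(0,\varsigma_j^2I/2)$ are all independent.

Since $A_j=B_jE_j$, the actual run is the Gaussian run with each $\nu^j$ replaced by $\nu^j-E_je^j$. The shift at time $t$ is determined before $\nu^j_t$ is drawn. The chain rule and convexity of relative entropy therefore bound the divergence of the stage by

$$\sum_{j,t}\frac{\mathbb E\|(E_je^j)_t\|^2}{\varsigma_j^2}\le\sum_j\frac{64\tau\cdot168\eta^22^{-j}\varepsilon^2}{2^{-j}\eta\theta/N}\le\frac{64\tau\varepsilon^2}{K\|\Sigma\|}.$$

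The first inequality uses Lemma 5 and the orthogonality of the martingale differences $e^j_s$. Summing over stages proves (14).

**Step 2 (a nearly Gaussian oracle).** Zhai [19, Theorem 1.1] proves the following. Let $\zeta_1,\dots,\zeta_q$ be i.i.d. centered vectors in $\mathbb R^d$ with covariance $\Lambda$ and norm at most $\rho$. Then

$$\mathcal W_2\Big(q^{-1/2}\sum_i\zeta_i,\ \mathcal N(0,\Lambda)\Big)\le\frac{5\sqrt d\,\rho(1+\log q)}{\sqrt q}.$$

Make $3q$ queries at $x$. Let $\Lambda\preceq I$ be the covariance of $\Sigma^{-1/2}\xi$ there. Average the first $q$ answers to get $\bar g$.

Split the other answers into $q$ pairs $(g',g'')$, and average the matrices $\frac12\Sigma^{-1/2}(g'-g'')(g'-g'')^\top\Sigma^{-1/2}$. Let $\hat\Lambda$ be the Frobenius projection of this average onto $\{0\preceq A\preceq I\}$. Each summand has mean $\Lambda$ and Frobenius norm at most $2\rho^2$, so $\mathbb E\|\hat\Lambda-\Lambda\|_F^2\le4\rho^4/q$.

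With an independent standard Gaussian vector $\zeta$, return

$$\hat g=\bar g+q^{-1/2}\Sigma^{1/2}(2I-\hat\Lambda)^{1/2}\zeta.$$

This estimate is unbiased. The matrix square root is $\frac12$-Lipschitz in Frobenius norm on matrices that are at least $I$. Apply Zhai's bound to $\bar g$, and compare the second term with its value at $\hat\Lambda=\Lambda$. The noise of $\hat g$ is then within distance $\varepsilon$ of $\mathcal N(0,2\Sigma/q)$, where

$$\varepsilon^2\le\frac{\|\Sigma\|}q\cdot\frac{25d\rho^2(1+\log q)^2+\rho^4}q\le\frac{\|\Sigma\|}{100qMR}.$$

The last inequality is the assumption on $q$.

**Step 3 (final bound).** Run the algorithm of Theorem 1 with this oracle, covariance $2\Sigma/q$ and horizon $T'=\lfloor T/(3q)\rfloor$. Since $T'/K\le MR$, the divergence in (14) is at most $1/200$.

By Pinsker's inequality, the output is within total variation distance $0.05$ of the Gaussian output. By Markov's inequality, the error of the latter exceeds $20$ times its bound from Theorem 1 with probability at most $0.05$. Substituting $T'$ and $2\Sigma/q$ in (3) proves Theorem 2. ∎

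## C Lower Bounds (Theorem 3 and Corollary 4)

The *ancestors* of a query are the earlier queries of its job and all queries of jobs that ended by the start of its job. This relation is transitive. We treat the output as one more query, with all others as ancestors.

**Lemma 7.** *Suppose a schedule has $Z$ queries, labeled by $1,\dots,n$, with the output labeled $n$. Suppose each query has no ancestor with a larger label and fewer than $k$ ancestors with the same label. Let $\Sigma=\sigma^2I/d$ and $d\ge C(nk+n^3)\log(2Znk)$. Then every algorithm has worst-case expected error at least*

$$c\min\Big\{\frac{LD^2}{n^2},\ \frac{\sigma D}{n\sqrt k}\Big\}.$$

**Proof of Theorem 3(a).** Put $\ell=T/n$ and $k_0=(Z_n+T)/n$. Call a job *short* if its length is at most $\ell$. Let $z(s)$ be the total length of the short jobs that end by time $s$. For a job starting at $s$, give its query number $i=0,1,\dots$ the label

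$$1+\lfloor s/\ell\rfloor+\lfloor z(s)/k_0\rfloor+\lfloor i/(2\ell)\rfloor.$$

These labels are at most $2n+1$. Give the output label $2n+2$.

Fix a query in a job starting at $s$. A preceding job of length $e>\ell$ has only smaller labels, because $\lfloor e/\ell\rfloor>\lfloor e/(2\ell)\rfloor$. A preceding short job has no larger label.

Consider the preceding short jobs with the same label as the query, and let $s_0$ be their earliest start. Then $\lfloor z(s_0)/k_0\rfloor=\lfloor z(s)/k_0\rfloor$. All these jobs end in $(s_0,s]$, so their total length is at most $z(s)-z(s_0)<k_0$.

The query's own job contains fewer than $2\ell\le2k_0$ ancestors with the same label. Now apply Lemma 7 with $2n+2$ labels and $k=\lceil3k_0\rceil$. ∎

**Proof of Theorem 3(b).** Cut the $R$ common intervals into at most $2R$ pieces of length at most $k=\lceil T/R\rceil$. Label each query by its piece, and label the output $2R+1$. Ancestors with the same label lie in the same job, so Lemma 7 applies. ∎

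**Proof of Corollary 4.** For the upper bound, let $W$ be the largest power of two at most $M$. Let $K$ be the smallest power of two at least $T/S$. Then $K_m\le mK$, so $K_m$ divides the period of lane $m$, and worker $m$ can run that lane. The claim follows from (13) and (4).

For the lower bound, if $S=M$, use Theorem 3(a) with $n=1$. Otherwise choose $m$ with $S=mT/K_m$, and take $n=T/K_m+1$. Only workers $1,\dots,m-1$ can have short jobs, so $n(Z_n+T)\le2ST$. In both cases $n\le2S$, and (4) gives $LD^2/n^2\ge\sigma D/(4\sqrt{ST})$. ∎

### C.1 Proof of Lemma 7

Notation in this subsection is local. Take $x_{\rm init}=0$.

**Step 1 (the instance).** Let $v_1,\dots,v_n$ be a uniformly random orthonormal family. Let $P_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_j$. Set

$$\alpha=\frac1{\sqrt{72n}},\qquad \epsilon=\frac\alpha{2n},\qquad\gamma=\min\Big\{\frac{LD}{48n^{3/2}},\frac{\alpha\sigma}{12\sqrt k}\Big\},$$

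$$G=\frac\gamma\alpha,\qquad\delta=\frac{\gamma D}{6n^{3/2}},\qquad L'=\frac{8\gamma^2}\delta\le L.$$

Let $\mathcal B_j=\{w:\|w\|\le1,\ |\langle w,v_i\rangle|\le\epsilon\text{ for all }i\le j\}$. Define

$$\psi_j(y)=\max\Big\{-3n\delta,\ \ \max_{i\le j}\big(\gamma\langle v_i,y\rangle-i\delta\big),\ \ \max_{w\in\mathcal B_j}G\langle w,y\rangle-6n\delta\Big\}.$$

We call the last term the *wall*. Let $f_j(x)=\min_y\{\psi_j(y)+\frac{L'}2\|x-y\|^2\}$. The objective is $f=f_n$, which is convex and $L'$-smooth.

The point $-\frac D{\sqrt n}\sum_iv_i$ has norm $D$, and every piece of $\psi_n$ is at most $-3n\delta$ there. So Assumption 1 holds, with $f^*=-3n\delta$.

**Step 2 (what a query reveals).** Consider the conditions

$$|\langle v_j,x\rangle|\le\alpha\|P_{j-1}x\|, \tag{15}$$

$$|\langle v_i,x\rangle|\le\epsilon\|P_jx\|\quad\text{for all }i>j. \tag{16}$$

We prove three facts.

- **(F1)** Under (15), $\nabla f_j(x)\in av_j+\operatorname{span}(v_1,\dots,v_{j-1},x)$ for some $|a|\le3\gamma$.
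- **(F2)** Under (15) and (16), $\nabla f_j(x)=\nabla f(x)$.
- **(F3)** Under (15) with $j=n$, $f(x)-f^*\ge n\delta$.

Let $g=\nabla f_j(x)$ and $y=x-g/L'$, so that $g\in\partial\psi_j(y)$. Then $g$ is a convex combination of gradients of active affine pieces. In particular, $|\langle v_j,g\rangle|\le\gamma$ and $\|P_jg\|\le G$.

Every orthogonal map fixing $v_1,\dots,v_j$ and $x$ also fixes $g$. Hence $P_jg$ and $P_jy$ are multiples of $P_jx$.

Condition (15) implies $|\langle v_j,x\rangle|\le2\alpha\|P_jx\|$. Substituting $P_jx=P_{j-1}x-\langle v_j,x\rangle v_j$ gives (F1), with $|a|\le\gamma+2\alpha G=3\gamma$.

Put $r=\|P_jy\|$. Since $\|P_jx\|\le r+G/L'$,

$$\gamma\langle v_j,y\rangle\ge-2\alpha\gamma r-3\gamma^2/L'\ge-2\alpha\gamma r-\delta/2.$$

We claim that

$$\psi_j(y)\ge\alpha\gamma r-(j+1)\delta. \tag{17}$$

If $\alpha\gamma r\le\delta/6$, the $j$-th linear piece gives (17). Otherwise $Gr>12n\delta$. Choosing $w=P_jy/r$ then shows that the wall is at least $Gr/2\ge\alpha\gamma r$.

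For $j=n$, we get $f(x)\ge\psi_n(y)\ge-(n+1)\delta$, which proves (F3).

Now assume (16) as well. Every linear piece with $i>j$ is at most $\epsilon\gamma r-(j+1)\delta$ at $y$. Since $\mathcal B_n\subseteq\mathcal B_j$, inequality (17) gives $\psi_n(y)\le\psi_j(y)$.

By convexity of $\mathcal B_j$, the representation of $g$ needs at most one wall vector $w$. If it has positive weight, then $P_jw$ is a multiple of $P_jx$, and (16) gives $w\in\mathcal B_n$. Thus every piece used to represent $g$ is also an active piece of $\psi_n$ at $y$. So $g\in\partial\psi_n(y)$, which proves (F2).

**Step 3 (a truncated run).** Run the algorithm with each query of label $j$ answered by $\nabla f_j$ plus noise. We show that, with probability at least $1/2$, every query satisfies (15) and (16) for its label.

Let $\iota=C'\log(2Znk)$ for a large absolute constant $C'$. By the assumption on $d$, we have $\iota/d\le\epsilon^2$ and $9k\iota/d\le\alpha^2/2$. All orthogonal complements used below have dimension at least $d/2$. For a uniform unit vector $v$ in such a space and a fixed unit vector $e$,

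$$\Pr(\langle v,e\rangle^2>\iota/d)\le2e^{-\iota/4}. \tag{18}$$

A query with label $j$ is determined by the seed, the noise and $v_1,\dots,v_j$. So (18) shows that it violates (16) with probability at most $2ne^{-\iota/4}$.

**Step 4 (the current direction).** Fix a query with label $j$. List its ancestors of label $j$ in an order compatible with ancestry, and put the query itself last. Call the resulting points $x_1,\dots,x_{k'}$, where $k'\le k$, and call their answers $g_i=\nabla f_j(x_i)+\xi_i$.

Condition on the seed, on $v_1,\dots,v_{j-1}$, and on the noise of all queries with smaller labels. Each $x_i$ is then a function of $g_1,\dots,g_{i-1}$. Define

$$\mathcal S_0=\operatorname{span}(v_1,\dots,v_{j-1}),\qquad\mathcal S_i'=\mathcal S_{i-1}+\operatorname{span}(x_i),\qquad\mathcal S_i=\mathcal S_i'+\operatorname{span}(g_i).$$

Let $p(\mathcal S)$ be the squared norm of the projection of $v_j$ onto $\mathcal S$. Thus $p(\mathcal S_0)=0$.

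Apply to $v_j$ an orthogonal map that fixes $\mathcal S_{i-1}$ pointwise. This rotates each earlier gradient $\nabla f_j(x_l)$ by the same map, so it preserves $\|g_l-\nabla f_j(x_l)\|$ for $l<i$. The prior and the Gaussian likelihood are both invariant. Hence so is the law of $v_j$ given $g_1,\dots,g_{i-1}$. By (18), except with probability $2e^{-\iota/4}$,

$$p(\mathcal S_i')-p(\mathcal S_{i-1})\le\iota/d.$$

Let a superscript $\perp$ denote projection onto the complement of $\mathcal S_i'$. The noise $\xi_i$ is independent of $(v_j,\mathcal S_i')$. By Gaussian and chi-squared tail bounds, the following both hold except with probability $2e^{-\iota/2}+e^{-d/32}$:

- $\langle v_j^\perp,\xi_i\rangle^2\le\iota\sigma^2/d$.
- The component of $\xi_i$ orthogonal to $\mathcal S_i'$ and $v_j$ has squared norm at least $\sigma^2/4$.

Suppose these bounds hold and $p(\mathcal S_i')\le\alpha^2$. Then $x_i$ satisfies (15), because $P_{j-1}x_i\in\mathcal S_i'$. By (F1), $g_i^\perp=av_j^\perp+\xi_i^\perp$ with $|a|\le3\gamma$. Therefore

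$$p(\mathcal S_i)-p(\mathcal S_i')=\frac{\langle v_j^\perp,g_i^\perp\rangle^2}{\|g_i^\perp\|^2}\le\frac{72\gamma^2}{\sigma^2}+\frac{8\iota}d.$$

Since $k(72\gamma^2/\sigma^2+9\iota/d)\le\alpha^2$, induction gives $p(\mathcal S_i')\le\alpha^2$ for all $i\le k'$. In particular, the chosen query satisfies (15).

**Step 5 (final bound).** For large $C'$, a union bound over the $Z$ queries proves the claim of Step 3. On that event, (F2) and induction over time show that the truncated run equals the true run with the same noise. By (F3), the output has error at least

$$n\delta=\frac{\gamma D}{6\sqrt n}\ge c\min\Big\{\frac{LD^2}{n^2},\ \frac{\sigma D}{n\sqrt k}\Big\}.$$

The error is always nonnegative, so its expectation over the random instance is at least $n\delta/2$. Some fixed choice of $v_1,\dots,v_n$ therefore has expected error at least $n\delta/2$. ∎
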